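# The Exact Revenue Guarantee of Conformal Reserve Prices at Every Miscoverage Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conformal auction COAD of Han and Dai uses a lower prediction bound on each bidder's value as her reserve price. We ask what fraction of the optimal revenue is guaranteed when each bound has conditional miscoverage $\alpha$, and which $\alpha$ the auctioneer should choose. For independent regular bidders with different value distributions, we determine the worst-case fraction exactly, for every $\alpha$ and every number of bidders. The worst markets are "ladders" generated by an explicit two-dimensional recursion. With at least two bidders and $\alpha\ge 0.348$, the fraction is $\min\{1-\alpha,\ \alpha(1-\alpha^2)\}$. Median reserves therefore guarantee exactly $3/8$ of Myerson's revenue, improving the known bound of $1/4$. The best miscoverage level is $1/\sqrt3$, and it guarantees $2/(3\sqrt3)\approx0.385$. In a location model, split conformal calibration attains these guarantees up to an error that does not depend on the number of bidders.

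*Keywords:* Conformal prediction; Quantile reserve prices; Regular distributions; Revenue maximization.

## 1 Introduction

A platform that observes bidder features can predict each bidder's value before an auction starts. Han and Dai (2024) turn such predictions into a mechanism, the Conformal Online Auction Design (COAD). It discards every bidder who bids below her lower prediction bound and holds a second-price auction among the rest, with the bounds as reserve prices. Its tuning parameter is the miscoverage level $\alpha$, which they set to $0.1$ in their experiments. Their revenue analysis compares COAD with social welfare and has additive terms for the noise level and the interval width. It leaves the choice of $\alpha$ open.

We ask what a given coverage level is worth in revenue. With one regular bidder the answer is elementary: a price refused with probability $\alpha$ earns at least $\min\{\alpha,1-\alpha\}$ of the optimum, so the median is best. With several bidders, the usual argument loses another factor of two. At the median, this is the $1/4$ guarantee of Azar et al. (2013).

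We give the exact answer, in three parts. First, we show that every market is at least as favorable to COAD as some mixture of *ladders*. In a ladder, each bidder's values stop at the reserve price of the bidder above her. This reduces an optimization over $m$ distributions to a recursion on two numbers.

Second, we solve the recursion for all $\alpha\ge0.348$. For $\alpha\ge(\sqrt5-1)/2$, many bidders are no worse than one. Between these two levels, competition costs exactly a factor $1-\alpha^2$. The best level moves from the median to $1/\sqrt3$, so the best lower bound fails more often than it holds. The conventional level $\alpha=0.1$ guarantees less than a tenth of the optimal revenue.

Third, we show that the guarantee is stable under errors in coverage, uniformly in the number of bidders. This gives a finite-sample result for calibrated reserves.

Section 2 sets up the model, and Section 3 introduces ladders. Section 4 gives the revenue guarantees. Section 5 reviews related work, and Section 6 concludes. All proofs are in the appendix.

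## 2 Auction Model with Features

### 2.1 The COAD Mechanism

One item with feature $z$ is offered to $m$ bidders with observed features $w_1,\dots,w_m$. We condition on all the features throughout. The values $v_1,\dots,v_m$ are then independent, with distribution functions $G_1,\dots,G_m$.

Bidder $i$ has a reserve price $r_i$ and is *active* if $v_i\ge r_i$. The highest active bidder wins. She pays the larger of her own reserve and the second-highest active value. Truthful bidding is a dominant strategy. We make two assumptions.

**Assumption 1** (Regular values). Each $G_i$ is a continuous distribution on $[0,\infty)$ whose revenue curve $R_i(u)=u\,G_i^{-1}(1-u)$ is concave on $(0,1)$.

**Assumption 2** (Conditional miscoverage). For some $\alpha\in(0,1)$, we have $G_i(r_i)=\alpha$ for all $i$.

We write $p=1-\alpha$. Assumption 1 is the regularity condition of Myerson (1981), and it allows unbounded values. Assumption 2 is the population target of a lower prediction bound. We relax it in Section 4.3.

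Coverage averaged over features is not enough for a revenue guarantee. A reserve rule could exclude a class of bidders that has probability $\alpha$ and carries almost all the value.

### 2.2 Revenue Objective

Let $\mathrm{Rev}$ be the expected revenue of COAD. Let $\mathrm{OPT}$ be the supremum of expected revenue over incentive-compatible, individually rational mechanisms that know $G_1,\dots,G_m$. We study
$$\rho_m(\alpha)=\inf\frac{\mathrm{Rev}}{\mathrm{OPT}},$$
where the infimum is over all markets of $m$ bidders satisfying Assumptions 1 and 2.

## 3 Ladder Markets

We begin with a version of a two-bidder example of Hartline and Roughgarden (2009).

**Example 1.** Bidder 1 has $\mathbb P(v_1>s)=p/(p+\alpha s)$, so her reserve is $1$. Bidder 2 has value $1$ plus vanishing noise. In the limit, COAD earns $1$ unless both are inactive, so $\mathrm{Rev}=1-\alpha^2$. An optimal auction earns $p/\alpha$ by offering bidder 1 a very high price, and otherwise sells to bidder 2 at price $1$. Thus $\mathrm{OPT}=1/\alpha$, and the ratio is $\alpha(1-\alpha^2)$.

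This construction can be iterated. Take a market with values in $[0,1]$ and $(\mathrm{Rev},\mathrm{OPT})=(x,y)$. Scale it by $r\in[0,1]$, and add a copy of bidder 1 that is scaled by $r$ and capped at $1$. The new pair of revenues is
$$L_r(x,y)=\Big(r(p+\alpha x),\ \frac{r(p+\alpha y)}{\alpha+pr}\Big).\tag{1}$$
A single bidder with nearly constant value $1$ gives the pair $(p,1)$. The pairs attained by ladders with at most $m$ bidders are therefore
$$\mathcal L_0=\{(0,0)\},\qquad \mathcal L_m=\{(p,1)\}\cup\{L_r(x,y): r\in[0,1],\ (x,y)\in\mathcal L_{m-1}\}.$$
These are increasing compact subsets of $[0,1]^2$. Define the closed convex set
$$\mathcal K_m=\{(x,y): x\ge\bar x\text{ and } y\le\bar y\text{ for some }(\bar x,\bar y)\in\operatorname{conv}\mathcal L_m\}.$$

**Proposition 1.** Under Assumptions 1 and 2, every market of $m$ bidders with values in $[0,1]$ has $(\mathrm{Rev},\mathrm{OPT})\in\mathcal K_m$. Every point of $\mathcal L_m$ is a limit of such pairs.

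In a ladder, two bidders never compete at a price above both of their reserves. Proposition 1 says that such competition always gives COAD enough revenue to pay for what it adds to $\mathrm{OPT}$. The proof caps all values at a level $t$, raises $t$, and compares the two revenues through a differential inequality.

## 4 Analysis of Revenues

### 4.1 Revenue Guarantees

We first state the exact guarantee.

**Theorem 1.** For every $\alpha\in(0,1)$ and $m\ge1$,
$$\rho_m(\alpha)=\min\Big\{1-\alpha,\ \ \alpha\min_{(x,y)\in\mathcal L_{m-1}}\frac{1-\alpha+\alpha x}{1-\alpha+\alpha y}\Big\}.$$

For $m=1$ this is $\min\{\alpha,1-\alpha\}$. The inner minimum measures the loss from having more bidders. To evaluate it, let $\alpha_0\approx0.3478$ be the positive root of $\alpha(1+2\alpha)^2=1$.

**Theorem 2.**

(i) If $\alpha\ge\alpha_0$ and $m\ge2$, then $\rho_m(\alpha)=\min\{1-\alpha,\ \alpha(1-\alpha^2)\}$.

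(ii) If $\alpha<\alpha_0$ and $m\ge3$, then $\alpha(1-\alpha)\le\rho_m(\alpha)<\alpha(1-\alpha^2)$. As $\alpha\to0$, uniformly in $m\ge3$,
$$\rho_m(\alpha)=\alpha\big(1-\alpha+2\alpha^{3/2}+O(\alpha^2)\big).$$

Thus $\alpha_0$ is exactly the level below which longer ladders become worse than Example 1. Table 1 compares the result with the usual factor-two argument.

| $\alpha$ | $0.1$ | $0.4$ | $0.5$ | $1/\sqrt3$ | $0.75$ |
|---|---|---|---|---|---|
| $\frac12\min\{\alpha,1-\alpha\}$ | 0.05 | 0.2 | 0.25 | 0.211 | 0.125 |
| $\rho_m(\alpha)$, $m\ge3$ | in $[0.09,0.099)$ | 0.336 | 0.375 | 0.385 | 0.25 |

*Table 1: Guaranteed fraction of the optimal revenue.*

### 4.2 Optimizing the Miscoverage Level

Example 1 gives $\rho_m(\alpha)\le\alpha(1-\alpha^2)$ for all $\alpha$ and all $m\ge2$. This cubic is maximized at $1/\sqrt3$, where Theorem 2(i) shows that it is attained.

**Corollary 1.** For every $m\ge2$, we have $\rho_m(1/2)=3/8$. The unique maximizer of $\rho_m$ is $\alpha=1/\sqrt3$, and the maximum is $2/(3\sqrt3)$.

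The auctioneer can therefore choose the level without knowing how many bidders will arrive. The choice is optimal in the worst case, and a particular market may favor another level. For comparison, giving every bidder her exact monopoly reserve has worst-case ratio $1/2$ (Hartline and Roughgarden, 2009).

### 4.3 Calibrated Reserve Prices

Estimated reserves satisfy Assumption 2 only approximately. The next result shows that the errors do not accumulate across bidders. Put $c_\alpha=1/\alpha+3/(1-\alpha)$, which is less than $9$ at $\alpha=1/\sqrt3$.

**Proposition 2.** Under Assumption 1, if $|G_i(r_i)-\alpha|\le\epsilon$ for all $i$, then
$$\mathrm{Rev}\ge(1-c_\alpha\epsilon)\,\rho_m(\alpha)\,\mathrm{OPT}.$$

Now suppose that $v=\mu(w,z)+\varepsilon$ and that, given $z$, the noise is independent of $w$ with density at most $M$. Let $\hat\mu$ be a predictor fitted on separate data, with $\sup_w|\hat\mu(w,z)-\mu(w,z)|\le\Delta$. Take $n$ independent calibration observations for the item $z$, independent of the new bidders. Let $S$ be the $\lceil\alpha n\rceil$-th smallest residual $v-\hat\mu(w,z)$, and set
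$$r_i=\max\{0,\ \hat\mu(w_i,z)+S\}.$$
We use signed residuals because the best reserve may lie above the predicted value, which a symmetric interval does not allow.

**Corollary 2.** In this model, under Assumption 1, for every $m$ and all features $w_1,\dots,w_m$,
$$\mathbb E[\mathrm{Rev}]\ge\big\{1-c_\alpha\big(2M\Delta+n^{-1/2}\big)\big\}\,\rho_m(\alpha)\,\mathrm{OPT},$$
where the expectation is over the calibration data.

## 5 Related Works

**Auctions based on quantiles.** The closest work is Azar et al. (2013), who show that one quantile per bidder suffices for a constant fraction of the optimal revenue. They treat general feasibility constraints and also bound welfare. We treat a single item under the COAD rule and find the exact constant. Allouah et al. (2021) characterize optimal pricing from one quantile for a single buyer, allowing prices other than the quantile itself. Fu et al. (2019) use one quantile per bidder to decide which bidder to duplicate. Chen et al. (2018) approach the optimal revenue with many quantile queries.

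**Simple versus optimal auctions.** COAD uses *eager* reserves, in the terminology of Dhangwatnotai et al. (2015); see also Paes Leme et al. (2016). The factor-two argument goes back to Ronen (2001), Chawla et al. (2007), and Hartline and Roughgarden (2009). We use the revenue curves of Bulow and Roberts (1989). The bidders in a ladder have triangular revenue curves, which are also extremal in the study of anonymous pricing (Alaei et al., 2015). To our knowledge, the ladder recursion and its optimality are new.

**Conformal inference.** Our calibration step is one-sided split conformal prediction (Lei et al., 2018), whose realized coverage has a beta law (Vovk, 2012). Coverage conditional on continuous features cannot be achieved nontrivially without assumptions (Vovk, 2012; Barber et al., 2021). This is why Corollary 2 uses a model. Proposition 2 applies to any other method with approximate conditional coverage.

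## 6 Conclusion

For regular bidders, the worst-case revenue of COAD at each coverage level is determined by ladders. The resulting curve peaks at miscoverage $1/\sqrt3$, far from the levels customary in prediction.

Our guarantees hold for every profile of features and are tight in that sense. They remain valid after averaging over i.i.d. features, but the best constant for that average may be larger. Determining it, and extending the recursion to several units, remain open.

# Appendix

Appendix A sets up notation and proves four lemmas. Appendix B proves the main results.

## A Preliminary Results

### A.1 Capped Markets

It is convenient to allow atoms. A bidder is a continuous concave curve $R:[0,1]\to[0,\infty)$. She draws an independent uniform $U$ and has value $v(U)$, where $v(u)=R(u)/u$ is nonincreasing. Her reserve is $v(p)$, and she is active when $U\le p$. Under Assumptions 1 and 2 this is the original model.

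*Capping* at $t>0$ replaces $R(u)$ by $\min\{R(u),tu\}$. For the market capped at $t$, let $X(t)$ be the revenue of COAD, and let $Y(t)$ be the expectation of the largest of $0$ and the slopes of the capped curves at $U_1,\dots,U_m$. This is Myerson's formula for the optimal revenue. Put
$$\delta(t)=t-Y(t),\qquad d(t)=\delta(t)/t\in[0,1].$$
Let $q_i(t)=\mathbb P(v_i>t)$ and $Q=\sum_iq_i$. Let $P_0,P_1,P_2$ be the probabilities that no value, exactly one value, and at least two values exceed $t$. We use three elementary facts.

**(F1)** The payment is the second largest of the $2m$ numbers $r_i\mathbb I\{U_i\le p\}$ and $v_i\mathbb I\{U_i\le p\}$. It is therefore monotone in the curves, and $X(t)=\int_0^t\mathbb P(\text{payment}>s)\,ds$. The payment exceeds $s$ exactly when an active bidder has reserve above $s$ or two active values exceed $s$. So the integrand is $P_2(s)$ when no reserve exceeds $s$. For $s<r_1$, it is $p$ plus $\alpha$ times the integrand for the market without bidder 1.

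**(F2)** Concavity and $R(1)\ge0$ imply that $R(u)/(1-u)$ is nondecreasing. In particular, $s\,q_i(s)/(1-q_i(s))\le pr_i/\alpha$ for $s\ge r_i$.

**(F3)** For a bidder with bounded values and any $c\ge0$,
$$H(c):=\mathbb E\max\{R'(U),c\}=\max_u\{R(u)+(1-u)c\}=c+\sup_{s\ge c}\,(s-c)\,\mathbb P(v>s).$$
A bidder affects $Y$ only through her function $H$. Hence $Y$ is monotone and convex in each bidder's value distribution, and $Y(t)$ is nondecreasing.

**Lemma 1.** The function $\delta$ is nondecreasing and 1-Lipschitz, and $\delta'\ge P_0+Qd$ almost everywhere.

*Proof.* Let $\Phi=\max\{0,R_1'(U_1),\dots,R_m'(U_m)\}$. A value above $t$ has capped slope $t$, so
$$\delta(t)=\mathbb E\big[(t-\Phi)\,\mathbb I\{\max_iv_i\le t\}\big].$$
Fix $t'>t$. The event $\{\max_i v_i\le t\}$ contributes $(t'-t)P_0(t)$ to $\delta(t')-\delta(t)$, and its complement contributes a nonnegative integrand.

Suppose that $0<q_i(t)<1$. Consider the event that $v_i\in(t,t']$ and all other values are at most $t$. For $u\in(q_i(t'),q_i(t))$, (F2) gives $R_i'(u)\ge-t'u/(1-u)$. Thus $0\le t'-R_i'(u)\le t'/(1-q_i(t))$. For $c\in[0,t]$ it follows that
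$$t'-\max\{R_i'(u),c\}\ge(t'-R_i'(u))\,(1-q_i(t))\,(1-c/t').$$
The integral of $t'-R_i'$ over this interval is $(t'-t)q_i(t)$. Take $c=\Phi_{-i}$, the maximum without bidder $i$, and note that
$$(1-q_i(t))\,\mathbb E\big[(1-\Phi_{-i}/t')\,\mathbb I\{\max_{j\ne i}v_j\le t\}\big]\ge d(t).$$
The event therefore contributes at least $(t'-t)q_i(t)d(t)$. This bound is zero if $q_i(t)\in\{0,1\}$, so it holds for every $i$.

These events are disjoint, so $\delta(t')-\delta(t)\ge(t'-t)(P_0+Qd)(t)$. Finally, $\delta(t')-\delta(t)\le t'-t$ because $Y$ is nondecreasing. ∎

### A.2 Inequalities for Independent Events

For $q\in[0,1)$ and $d\in[0,1]$, write $F=1-q$, $o=q/F$, $e=P_1-oP_0$, and
$$\Gamma(d)=P_2-p+\frac pF\{P_0+(Q-q)d\}=\alpha P_2-pe+\frac pF(Q-q)d.\tag{2}$$

**Lemma 2.** Suppose that $q_i\le q$ for all $i$.

(a) $P_2\ge oe$ and $F(Q-q)\ge e$.

(b) If $P_2\ge\gamma e$ and $d\ge F^2(1-\alpha\gamma/p)$ for some $\gamma\ge0$, then $\Gamma(d)\ge0$.

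(c) If $q\le p$ and $d=F(F-\alpha)/p$, then
$$P_2-q^2+\frac{2p}{\alpha}\{P_0-F^2+(Q-2q)d\}\ge0.$$

*Proof.* The expressions in (a) and (c) are affine in each $q_i$. For these parts we may therefore assume that $k$ of the $q_i$ equal $q$ and the rest vanish.

(a) For $k=0$ we have $e=-o$, and both claims hold. For $k\ge1$ we have $e=(k-1)qF^{k-1}$. The claims follow from $P_2\ge\binom k2q^2F^{k-2}$ and $Q-q=(k-1)q$.

(b) If $Q\le q$, then $P_0+(Q-q)d\ge(1-Q)+(Q-q)=F$, which suffices. If $Q>q$ and $e\le0$, each term on the right of (2) is nonnegative. If $e>0$, part (a) gives $\Gamma(d)\ge e(\alpha\gamma-p+pd/F^2)\ge0$.

(c) Call the expression $h_k$, so that $h_2=0$. Since $d=F^2-\alpha qF/p$,
$$h_{k+1}-h_k=q\Big\{kqF^{k-1}-2qF+\frac{2p}{\alpha}(F^2-F^k)\Big\}.$$
Replacing $p/\alpha$ by $q/F\le p/\alpha$ turns this into $(k-2)q^2F^{k-1}$. The replacement gives a lower bound for $k\ge2$ and an upper bound for $k\le1$. Hence $h_k$ is smallest at $k=2$. ∎

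### A.3 Properties of Ladders

**Lemma 3.** (a) Every $(x,y)\in\mathcal K_m$ satisfies
$$y\le\frac{x}{p(x+\alpha)}\le p+\frac{\alpha x}{p}.$$

(b) Let $(\bar x,\bar y)\in\operatorname{conv}\mathcal L_{m-1}$ and $0\le r\le t$. Put $a=pr/\alpha$, $F=t/(t+a)$ and $\eta=t-\delta(t)/F$. If
$$X(t)\ge r(p+\alpha\bar x)+p(\eta-r\bar y)^+,$$
then $(X(t),Y(t))/t\in\mathcal K_m$.

*Proof.* (a) The middle expression is increasing and concave in $x$, and the last is its tangent at $x=p$. So it suffices to check the first inequality on $\mathcal L_m$. It holds at $(0,0)$ and $(p,1)$. At $L_r(x,y)$, with $A=p+\alpha x$ and $B=p+\alpha y$, it reduces to
$$\alpha(A-pB)+prA(1-B)\ge0.$$
This holds because $A\ge p$ and $B\le1$.

(b) Since $L_r$ is affine, $L_{r/t}(\bar x,\bar y)\in\operatorname{conv}\mathcal L_m$. Scaled by $t$, this point has
$$(X,\delta)=\big(r(p+\alpha\bar x),\ F(t-r\bar y)\big).$$
This settles the case $\eta\le r\bar y$. Otherwise, mix it with the point $(X,\delta)=(pt,0)$, giving the latter weight $\lambda=(\eta-r\bar y)/(t-r\bar y)\in(0,1]$. The mixture has $\delta=F(t-\eta)=\delta(t)$. Since $p+\alpha\bar x\ge p\bar y$, its revenue is at most
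$$r(p+\alpha\bar x)+\lambda p(t-r\bar y)\le X(t).\qquad∎$$

### A.4 Markets with Low Revenue

The next lemma shows that low revenue below level $1$ limits the competition above it.

**Lemma 4.** Suppose that all reserves are at most $1$ and that $x:=X(1)<p$. Let $a=x/\alpha$, fix $s\ge1$, and put $q=a/(a+s)$. Then, at level $s$:

(a) $q_i\le q$ for all $i$;

(b) $e\le\alpha sP_2$;

(c) $P_0+Qd\ge F^2+2qd$ for every number $d\in[0,F]$.

*Proof.* Let $O_i=sq_i/(1-q_i)\le p/\alpha$, and let $j$ maximize $O_i$. We first show that
$$1-x\le\prod_i(1-\alpha O_i),\qquad 1-x\le\prod_{i\ne j}\frac1{1+O_i}.\tag{3}$$
By (F2), the curve $R_i$ capped at $1$ lies above the curve $O_i(1-u)$ capped at $1$. By (F1), it suffices to prove (3) for the latter curves.

For $\sigma\in(0,1)$, let $J=\{i:\alpha O_i\le p\sigma\}$ be the set of bidders with reserve at most $\sigma$. Let $k$ count the others. Then $Z(\sigma):=\mathbb P(\text{payment}\le\sigma)$ is $\alpha^k$ times the probability of at most one success in independent trials with probabilities $O_i/(O_i+\sigma)$, $i\in J$.

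On $J$ we have $\alpha O_i/\sigma\le O_i/(O_i+\sigma)$. Lowering the success probabilities to $\alpha O_i/\sigma$ gives
$$Z(\sigma)\le\frac{d}{d\sigma}\Big[\sigma\prod_i\max\{\alpha,\,1-\alpha O_i/\sigma\}\Big].$$
Next put $f_i=\max\{\alpha,\sigma/(\sigma+O_i)\}$, so that $f_j\le f_i$. Then
$$Z(\sigma)=\Big(1+\sum_{i\in J}\frac{1-f_i}{f_i}\Big)\prod_if_i\le\Big(1+\sum_{i\in J\setminus\{j\}}(1-f_i)\Big)\prod_{i\ne j}f_i=\frac d{d\sigma}\Big[\sigma\prod_{i\ne j}f_i\Big].$$
Integrating both bounds over $(0,1)$ proves (3).

The first inequality in (3) gives $O_i\le a$, which is (a). By Bonferroni's inequality, it also gives $a\ge\sum_iO_i-\alpha\sum_{i<l}O_iO_l$. Hence
$$e=\frac{P_0}{s}\Big(\sum_iO_i-a\Big)\le\alpha s\,P_0\sum_{i<l}\frac{O_iO_l}{s^2}\le\alpha sP_2,$$
which is (b).

The second inequality gives $\prod_{i\ne j}(1+O_i)\le1/(1-x)\le1+a$, because $1-x>\alpha$. Expanding the product shows that $\prod_{i\ne j}(1+O_i/s)\le1+a/s$. So the probability $\pi$ that some bidder other than $j$ exceeds $s$ is at most $q$. Finally,
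$$P_0+Qd\ge(1-q_j)(1-\pi)+(q_j+\pi)d.$$
When $d\le F$, the right side is nonincreasing in each of $q_j,\pi\in[0,q]$. This proves (c). ∎

## B Proofs of Main Results

### B.1 Proof of Proposition 1

**Ladders are attained.** The curve $R(u)=u$ gives $(p,1)$. Given a market attaining $(x,y)$, scale it by $r$ and add the curve $\min\{u,(pr/\alpha)(1-u)\}$. The new bidder has reserve $r$. Her slope is $1$ with probability $pr/(\alpha+pr)$ and is nonpositive otherwise. Together with (F1), this gives (1).

Pad the market with zero curves to obtain $m$ bidders, and replace every $R(u)$ by $(1-\epsilon)R(u)+\epsilon u(1-u)$. Assumptions 1 and 2 now hold, and both revenues change by $O(\epsilon)$.

**Setup of the induction.** We prove by induction on $m$ that $(X(t),Y(t))/t\in\mathcal K_m$ for every market and every $t$. We may assume that the market is already capped at $t$. If all reserves vanish, all curves vanish and the claim is trivial. Otherwise, rescale so that the largest reserve is $r_1=1\le t$. Let $b\le1$ be a supergradient of $R_1$ at $p$.

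Suppose that $m=1$. Then $X(t)=p$ and $Y(t)=\max R_1$. If $b\le0$, the maximum is attained on $[0,p]$, and (F2) gives $Y(t)\le tp/(\alpha t+p)$. So $L_{1/t}(0,0)$ witnesses the claim. If $b>0$, then $Y(t)\le1$, and $(p,1)/t$ is a witness.

Now let $m\ge2$. Let $(x',y')\in\mathcal K_{m-1}$ be the pair $(X(1),Y(1))$ for the market without bidder 1. By (F1), $X(1)=p+\alpha x'$.

For a Lipschitz function $a(s)\ge0$ on $[1,t]$, to be chosen below, define
$$F=\frac s{s+a},\qquad q=1-F,\qquad\eta=s-\frac\delta F,\qquad\Psi=X-p\eta-\alpha^2a.$$
Almost everywhere,
$$\Psi'=P_2-p+\frac pF(\delta'-qd)+(pd-\alpha^2)a'.\tag{4}$$
Where $a'=0$, Lemma 1 therefore gives $\Psi'\ge\Gamma(d)$.

**Case 1: $b\le0$ or $x'\ge p$.** There is a point $(\bar x,\bar y)\in\operatorname{conv}\mathcal L_{m-1}$ with
$$X(1)\ge p+\alpha\bar x,\qquad\delta(1)\ge\alpha(1-\bar y).\tag{5}$$
If $x'\ge p$, take $(p,1)$. If $b\le0$, the curve $R_1$ capped at $1$ is at most $\min\{u,p\}$. Then (F3) gives $Y(1)\le p+\alpha y'$, and we take a witness for $(x',y')$.

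Let $\hat F(s)\in[\alpha,1]$ solve $\hat F(\hat F-\alpha)=p\,d(s)$, and put $\hat a(s)=s(1/\hat F(s)-1)$. This function is Lipschitz, and $\hat a(s)\le ps/\alpha$. Choose
$$a(s)=\max\Big\{\frac p\alpha,\ \max_{1\le\sigma\le s}\hat a(\sigma)\Big\}.$$
Then $F(1)=\alpha$ and $\alpha\le F\le\hat F$. Also $q_i\le q$ by (F2), and
$$d\ge F(F-\alpha)/p=F^2(1-\alpha o/p).$$

We claim that $\Psi$ is nondecreasing. Where $a'=0$, this follows from Lemma 2(a) and (b) with $\gamma=o$.

At almost every other point, $a=\hat a$ and $a'=\hat a'>0$. Differentiating $\delta=s\hat F(\hat F-\alpha)/p$ at such a point gives
$$\delta'=F^2+2qd-\ell,\qquad\text{where }\ \ell=\frac{(2F-\alpha)F^2a'}p\ge\frac{\alpha^3a'}p.$$
Substituting into (4), and using $pd=F(F-\alpha)$, we obtain
$$\Psi'=P_2-q^2-\frac{p\ell}F+(pd-\alpha^2)a'\ge P_2-q^2-\frac{2p}\alpha\,\ell.$$
By Lemma 1, $\ell\le F^2-P_0-(Q-2q)d$. So $\Psi'\ge0$ by Lemma 2(c), which proves the claim.

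Suppose first that $a(t)=p/\alpha$. Then $\Psi(t)\ge\Psi(1)$ and (5) give
$$X(t)\ge p+\alpha\bar x+p(\eta(t)-\bar y).$$
Also $X(t)\ge X(1)\ge p+\alpha\bar x$. So Lemma 3(b) applies with $r=1$.

Suppose instead that $a(t)>p/\alpha$, and put $r=\alpha a(t)/p\le t$. By (5) and Lemma 3(a),
$$\Psi(1)\ge p^2+\alpha\bar x-p\bar y\ge0.$$
Hence $X(t)\ge p\eta(t)+\alpha pr$. Choose $s\le t$ with $\hat a(s)=a(s)=a(t)$. At this point $\eta(s)=rF(s)/\alpha\ge r$, so $\Psi(s)\ge0$ gives $X(t)\ge X(s)\ge pr+\alpha pr$. Lemma 3(b) applies with this $r$ and the point $(p,1)\in\mathcal L_{m-1}$.

**Case 2: $b>0$ and $x'<p$.** In this case $P_0,P_1,P_2,Q$ and $e$ refer to bidders $2,\dots,m$. By (F1),
$$X(s)=p+\alpha x'+\int_1^s(P_2+q_1P_1).\tag{6}$$
Write $\beta=1-b$.

*Step 1: reduction to a piecewise linear curve.* For $T\in[1,t]$, let
$$R^T(u)=\min\{Tu,\ bu+p\beta\}.$$
This bidder has reserve $1$. Her value exceeds $s$ with probability $p\beta/(s-b)$ for $1\le s<T$, and it never exceeds $T$.

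If $\beta=0$, then $R_1(u)\le u$. Replacing $R_1$ by $R^1(u)=u$ preserves $X$ and does not decrease $Y$.

If $\beta>0$, note that $R_1(u)-bu$ is nondecreasing on $[0,p]$ and runs from $0$ to $p\beta$. So there is a random $T\in[1,t]$ with
$$\mathbb P(T>s)=\frac{(s-b)q_1(s)}{p\beta},\qquad s\ge1.$$
The corresponding mixture of the bidders $R^T$ has the same tail as bidder 1 for $s\ge1$. Its tail is at least as large for $s<1$, because $R_1\le R^T$ on $[p,1]$. By (6) and (F3), replacing $R_1$ by $R^T$ preserves $X(t)$ on average and does not decrease $Y(t)$ on average.

Since $\mathcal K_m$ is closed and convex, we may assume that $R_1=R^T$ for a fixed $T$, with $\beta>0$ whenever $T>1$. For $T>1$, put $\tau=T-1$ and $\theta=p\beta/(T-b)$. The slope of bidder 1 is $T$ with probability $\theta$ and is $b$ otherwise.

*Step 2: reduction to $T\le1/p$.* Suppose that $T>1/p$. Consider two replacements for bidder 1, both with reserve $1$. The first has curve $\min\{Tu,(p/\alpha)(1-u)\}$ and tail $q^*(s)=p/(\alpha s+p)$ on $[1,T)$. The second has curve $u$.

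Use the first with probability $\lambda=\beta(\alpha T+p)/(T-b)$. The ratio $q_1(s)/q^*(s)$ decreases from $1$ to $\lambda$ on $[1,T)$. By (6), the average of $X(t)$ does not increase.

For $c\le T$, the function $H$ of bidder 1 and the average function of her replacements are, respectively,
$$\theta T+(1-\theta)\max\{b,c\}\qquad\text{and}\qquad\theta T+(\lambda-\theta)c+(1-\lambda)\max\{1,c\}.$$
The second is at least the first. This is clear for $c\ge b$. For $c<b$ it follows from $\lambda\ge\theta$ and
$$(1-\lambda)-(1-\theta)b=\frac{\beta(p\tau-\alpha b)}{T-b}\ge0,$$
which holds because $p\tau>\alpha$. For $c>T$, both functions equal $c$. So the average of $Y(t)$ does not decrease.

The first replacement falls under Case 1, and the second has $T=1$. It remains to treat $T\le1/p$.

*Step 3: $\Psi(T)\ge0$.* Choose the constant function $a=x'/\alpha$, and put $\kappa=x'/p<1$. By (6),
$$\Psi(s)=\int_1^s(P_2+q_1P_1)+\frac{p\,\delta(s)}{F(s)}-p(s-1).\tag{7}$$
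Lemma 4 applies to bidders $2,\dots,m$. Together with Lemma 2(b) for $\gamma=1/(\alpha s)$, it shows that
$$\Gamma(d)\ge0\quad\text{for all }d\in[0,1]\text{ with }d\ge F^2\Big(1-\frac1{ps}\Big).\tag{8}$$

If $T=1$, then $\Psi(T)\ge0$ by (7). Suppose that $T>1$. Let $D(s)$ be the function $\delta$ of the market in which bidder 1 is replaced by a bidder with constant value $b$. Then $\delta(T)=(1-\theta)D(T)$. Since $1-\max\{b,c\}\ge\beta(1-c)$ on $[0,1]$, Lemma 3(a) gives
$$D(1)\ge\beta(1-y')\ge\beta(1-\kappa)F(1).\tag{9}$$

Put $\tilde d=(D(s)-D(1))/s$. By Lemma 1, $0\le\tilde d\le1-1/s$ and $D'\ge P_0+Q\tilde d$. Therefore
$$W(s):=\int_1^sP_2+\frac{p\,(D(s)-D(1))}{F(s)}-p(s-1)$$
satisfies $W(1)=0$ and $W'\ge\Gamma(\tilde d)$.

On $[1,T]$ we have $\Gamma(\tilde d)\ge0$ by (8), since $ps\le1$. Also $Q-q\ge P_1+P_2-q\ge Fe$, so (2) gives $\Gamma(\tilde d)\ge-pe(1-\tilde d)$. Using the first bound when $e\ge0$ and the second when $e<0$, we obtain
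$$W(T)\ge0,\qquad W(T)\ge-\int_1^T\frac{pe}s\,ds.\tag{10}$$

Now rewrite (7) as
$$\frac{\Psi(T)}\theta=\frac{1-\theta}\theta\,W(T)+\int_1^T\Big(P_2+\frac{q_1}\theta P_1\Big)-p\tau+\frac{1-\theta}\theta\cdot\frac{pD(1)}{F(T)}.$$
The coefficients satisfy
$$\frac{1-\theta}\theta=\frac{\tau+\alpha\beta}{p\beta}\ge\max\Big\{\frac{\alpha T}p,\frac\tau{p\beta}\Big\},\qquad\frac{q_1(s)}\theta=\frac{T-b}{s-b}\ge\frac Ts,\qquad\frac{F(1)}{F(T)}\ge\frac1T\ge p.$$
With (9), (10) and $e=P_1-oP_0$, these yield
$$\frac{\Psi(T)}\theta\ge\int_1^T\frac Ts\Big(\alpha oP_0+pP_1+\frac sTP_2\Big)ds-p\kappa\tau.$$
Here $\alpha o=p\kappa/s\le p\le s/T$ and $P_0+P_1+P_2=1$. The integrand is thus at least $p\kappa T/s^2$, whose integral is $p\kappa\tau$. Hence $\Psi(T)\ge0$.

*Step 4: from $T$ to $t$.* Above $T$ we have $q_1=0$, so $P_0,P_1,P_2,Q$ are also those of the full market. By Lemmas 1 and 4(c),
$$\Big(\frac{\delta}{F^2}\Big)'=\frac{\delta'-2qd}{F^2}\ge1\qquad\text{almost everywhere on }\{d\le F\}.$$
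The function $\delta/F^2-(s-T)$ is nonnegative at $T$. Wherever it is negative we have $d<F^2\le F$, so it is nondecreasing there. It therefore never becomes negative, and
$$d\ge F^2(1-T/s)\ge F^2\big(1-1/(ps)\big).$$
By (4) and (8), $\Psi(t)\ge\Psi(T)\ge0$. That is, $X(t)\ge p\eta(t)+\alpha p\kappa$. Also $X(t)\ge p+\alpha x'\ge\kappa(p+\alpha p)$. Lemma 3(b) applies with $r=\kappa$ and the point $(p,1)$. This completes the induction. ∎

### B.2 Proof of Theorem 1

Let $\rho^*$ be the claimed value. For $r>0$, the ratio of the coordinates of $L_r(x,y)$ is
$$(\alpha+pr)\,\frac{p+\alpha x}{p+\alpha y}.$$
Letting $r\to0$, and including the point $(p,1)$, shows that $\rho^*$ is the infimum of the coordinate ratio over $\mathcal L_m\setminus\{(0,0)\}$. Since these points are limits of markets, $\rho_m(\alpha)\le\rho^*$.

Conversely, $x\ge\rho^*y$ on $\mathcal K_m$. Section B.1 therefore gives $\mathrm{Rev}\ge X(t)\ge\rho^*Y(t)$ for every $t$. It remains to check that $\mathrm{OPT}\le\sup_tY(t)$ when values may be unbounded.

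By Myerson (1981), in an incentive-compatible, individually rational mechanism, bidder $i$ wins with a probability $\pi_i(u)$ that is nonincreasing in her quantile $u$. Her expected payment is at most $\int_{(0,1]}R_i\,d(-\pi_i)$, where $\pi_i(1+)=0$. If the curves are capped at $t$, integration by parts bounds the sum of these integrals by $Y(t)$. Monotone convergence as $t\to\infty$ finishes the proof. ∎

### B.3 Proof of Theorem 2

Put $\omega=1/(1-\alpha^2)$. The inequality $(p+\alpha x)/(p+\alpha y)\ge1-\alpha^2$ is equivalent to
$$y-\omega x\le1-\omega p=\frac\alpha{1+\alpha}.\tag{11}$$
It holds at $(0,0)$, and it holds with equality at $(p,1)$.

Suppose that $(x,y)\in[0,1]^2$ satisfies (11), and let $N=\alpha+pr\le1$. Averaging (11) with $y\le1$ gives $y-\omega Nx\le1-\omega Np$. So $(x_1,y_1)=L_r(x,y)$ satisfies
$$y_1-\omega x_1=r\Big\{\frac pN-\omega p+\frac\alpha N(y-\omega Nx)\Big\}\le\frac rN-r=\frac{1+\alpha-N-\alpha/N}p\le\frac{1-\sqrt\alpha}{1+\sqrt\alpha}.$$
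Both inequalities are equalities when $(x,y)=(p,1)$ and $N=\sqrt\alpha$. The last expression is at most $\alpha/(1+\alpha)$ exactly when $\sqrt\alpha(1+2\alpha)\ge1$, that is, when $\alpha\ge\alpha_0$.

For $\alpha\ge\alpha_0$, induction gives (11) on every $\mathcal L_m$, and (i) follows from Theorem 1. For $\alpha<\alpha_0$, inequality (11) fails at a point of $\mathcal L_2$. This gives the strict upper bound in (ii). The lower bound follows from $p+\alpha x\ge p$ and $p+\alpha y\le1$.

For the expansion, write
$$\frac{p+\alpha x}{p+\alpha y}=1-\frac{\alpha(y-x)}{p+\alpha y}=1-\alpha(y-x)+O(\alpha^2).$$
Lemma 3(a) gives
$$y-x\le\frac{x}{p(x+\alpha)}-x\le\big(p^{-1/2}-\alpha^{1/2}\big)^2=1-2\sqrt\alpha+O(\alpha).$$
The point $L_{\sqrt\alpha}(p,1)\in\mathcal L_2$ attains this bound up to $O(\alpha)$. Theorem 1 completes the proof. ∎

### B.4 Proof of Proposition 2

We may assume that $\epsilon<\min\{\alpha,p\}$, since otherwise the claimed bound is nonpositive. Bidder $i$ is active with some probability $p_i\in[p-\epsilon,p+\epsilon]$. By (F2), her reserve $v_i(p_i)$ is at least $\nu v_i(p)$, where
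$$\nu=\frac{1-\epsilon/\alpha}{1+\epsilon/p}.$$
Put $\gamma=1-\epsilon/p$.

Run the auction with exact miscoverage $\alpha$ on quantiles $U_i$. Mark each bidder independently with probability $\gamma$. Set $U_i'=\gamma U_i$ for marked bidders, and draw $U_i'$ uniformly from $(\gamma,1)$ for the others. The $U_i'$ are independent uniforms, and we run the given auction on them.

A marked bidder who was active remains active. Her value does not fall, and her reserve is at least $\nu$ times what it was. By (F1), the original payment is determined by at most two bidders. They are all marked with probability at least $\gamma^2$, and then the new payment is at least $\nu$ times the original one. Hence
$$\mathrm{Rev}\ge\gamma^2\nu\,\rho_m(\alpha)\,\mathrm{OPT}\ge(1-c_\alpha\epsilon)\,\rho_m(\alpha)\,\mathrm{OPT}.\qquad∎$$

### B.5 Proof of Corollary 2

Let $k=\lceil\alpha n\rceil$, let $\varepsilon_{(k)}$ be the $k$-th smallest calibration noise, and let $G$ be the distribution function of the noise. Each residual is within $\Delta$ of its noise, so $|S-\varepsilon_{(k)}|\le\Delta$. With $B=G(\varepsilon_{(k)})$, it follows that
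$$|G_i(r_i)-B|\le2M\Delta\qquad\text{for all } i.$$
The variable $B$ has the $\mathrm{Beta}(k,n+1-k)$ law. Its mean is within $1/(n+1)$ of $\alpha$, and its standard deviation is at most $1/(2\sqrt n)$. So $\mathbb E|B-\alpha|\le n^{-1/2}$. Apply Proposition 2 with $\epsilon=2M\Delta+|B-\alpha|$ and take expectations. ∎
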